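\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\usepackage{indentfirst}
\usepackage{cite}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{\bf $\ell_p$-constrained compressive sensing with structured random operators via a contraction principle for dependent Gaussian rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
$\mathbf{Abstract}$: We consider random measurement operators that are linear in independent subgaussian variables and have isotropic, but otherwise arbitrarily dependent, rows. We show that the chaining condition under which Krahmer, Mendelson and Rauhut (2014) proved the restricted isometry property also gives, with high probability, the robust width property for every $\ell_p$ loss, $1\leq p\leq\infty$. The noise constant has the same order as for a standard Gaussian matrix, and no logarithmic factor is added to the condition. The main step is that, for Gaussian variables, this condition makes the empirical distribution of the measurements nearly normal, uniformly over the signal set. As an application, any prescribed $Cs\log^2(2s)\log^2(2N)$ rows of an $N\times N$ random circulant matrix allow stable and robust $\ell_p$-constrained recovery of $s$-sparse vectors with high probability. In the Gaussian case they also satisfy the $\ell_1/\ell_2$ restricted isometry property and tolerate any fixed fraction below $0.239$ of adversarial outliers, with $C$ depending on the distortion or on the fraction. With random column signs, the recovery results extend to every real compressive sensing space, at the cost of a factor $\log^5(2N)$ over the Gaussian bound. \\
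$\mathbf{Keywords}$: Compressive sensing; Robust width property; Restricted isometry property; Partial random circulant matrix; Chaos process.

\section{Introduction}
Compressive sensing (CS) \cite{crt,d} reconstructs a structured signal $x^{\natural}$ in a finite-dimensional real Hilbert space $\mathcal{H}$ from a few linear measurements $y=\Phi x^{\natural}+e\in\R^m$. When the structure is promoted by a norm $\nm{\cdot}_{\sharp}$ and the noise satisfies $\nm{e}_{\ell_p}\leq\varepsilon$ for some $1\leq p\leq\infty$, the natural estimate is a solution of
\begin{align}
\min_x\,\nm{x}_{\sharp}\quad\text{subject to}\quad\nm{\Phi x-y}_{\ell_p}\leq\varepsilon. \label{min}
\end{align}
Cahill and Mixon \cite{cm} showed for $p=2$ that this program is uniformly stable and robust exactly when $\Phi$ has the robust width property (RWP), up to constants. Zhou and Yu \cite{zy} extended this to all $p$. They also proved that a standard Gaussian matrix has the RWP, with a noise term of order $\varepsilon/m^{1/p}$, once $m$ exceeds a multiple of a squared Gaussian width (see \cite{dlr} for the sparse case). Their proof uses the small ball method, which needs independent rows.

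Many operators that can be built in hardware or applied quickly, such as convolutions, have strongly dependent rows. The standard tool for them is the theorem of Krahmer, Mendelson and Rauhut \cite{kmr}, which gives the restricted isometry property (RIP) when a certain chaining functional is small. By H\"older's inequality this settles $p\geq2$. It does not settle $p<2$, the range used for impulsive noise, because an isometry can concentrate a signal on a few measurements. For instance, the $m\times m$ Walsh matrix is $\sqrt m$ times an isometry, but it maps the normalized indicator of a subgroup of order $s$ to a vector of $\ell_1$ norm only $m/\sqrt{s}$.

Earlier work overcomes this difficulty for particular matrices with the help of additional randomness. Mendelson, Rauhut and Ward \cite{mrw} adapted the small ball method to circulant matrices whose rows are selected at random. Dirksen, Jung and Rauhut \cite{djr} proved the $\ell_1/\ell_2$ RIP for $N\times N$ Gaussian circulant matrices with randomly selected rows, for sparsity at most of order $\sqrt{N/\log N}$. Dirksen, Mendelson and Stollenwerk \cite{dms} obtained $\ell_1$ concentration on general sets for a product of two random circulant matrices and two random sign matrices.

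In this paper, we show that the condition of \cite{kmr} is already enough when each row is isotropic. We treat all operators $\Phi x=V_x\xi$, where $\xi$ has independent standardized subgaussian entries, $V_x$ is linear in $x$, and each row of $V_x$ has norm $\nm{x}_2$. Our main result is that for Gaussian $\xi$ and any set $T$ of unit vectors,
\begin{align}
E\sup_{x\in T}\ \sup_{\phi\ \text{1-Lipschitz}}\Big|\frac1m\sum_{i=1}^m\phi((\Phi x)_i)-E\phi(G)\Big|\leq C\big(\sqrt{\Gamma}+\Gamma\big), \label{intro}
\end{align}
where $G$ is standard normal and $\Gamma$ is at most the normalized functional of \cite{kmr}. For independent rows, bounds of this kind come from symmetrization and contraction (see \cite{bm} for precise results). We replace these two steps by an exact Gaussian identity. From (\ref{intro}) and the condition of \cite{kmr} we derive the RWP for all $p$, for subgaussian $\xi$ as well, and the Gaussian theorem of \cite{zy} becomes a special case. For Gaussian $\xi$ we also obtain the $RIP_{p,2}$ for $1\leq p\leq2$, and the same outlier threshold $0.239\ldots$ as for independent Gaussian entries \cite{dmt,kp}. The results apply to a single circulant matrix with an arbitrary prescribed set of sufficiently many rows.

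The paper proceeds as follows. Section 2 describes the operators and collects the known results we need. Section 3 proves (\ref{intro}), and Section 4 derives the RWP, the $RIP_{p,2}$ and the outlier bound from it. Section 5 counts the measurements needed by circulant matrices, first for sparse vectors and then in any CS space. Section 6 concludes.

\section{Robust width property and structured operators}
We start with the two definitions on which the recovery analysis rests. Below, $\nm{\cdot}_2$ is the Hilbert norm, $B_{\sharp}$ is the unit ball of $\nm{\cdot}_{\sharp}$, $G$ is a standard normal variable, $g$ is a standard normal vector, and $w(T)=E\sup_{x\in T}\ip{g}{x}$. The positive constants $c,C$ may change from line to line and depend only on the parameters shown as subscripts.

\begin{definition}(\cite{cm,zy})
A linear map $\Phi:\mathcal{H}\to\R^m$ has the $(p,\rho,\alpha)$-RWP over $B_{\sharp}$ if $\nm{\Phi x}_{\ell_p}<\alpha\nm{x}_2$ implies $\nm{x}_2\leq\rho\nm{x}_{\sharp}$.
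\end{definition}

\begin{definition}(\cite{cm})
A triple $(\mathcal{H},\mathcal{A},\nm{\cdot}_{\sharp})$ with $0\in\mathcal{A}\subseteq\mathcal{H}$ is a CS space with bound $L$ if, given $a\in\mathcal{A}$, each $v\in\mathcal{H}$ splits as $v=v_1+v_2$ with $\nm{a+v_1}_{\sharp}=\nm{a}_{\sharp}+\nm{v_1}_{\sharp}$ and $\nm{v_2}_{\sharp}\leq L\nm{v}_2$.
\end{definition}

The $s$-sparse vectors with the $\ell_1$ norm form a CS space with $L=\sqrt s$. Weighted, block and gradient sparsity and low rank give further examples \cite{cm}. We write
$$
T_\rho=\{x\in\mathcal{H}:\nm{x}_2=1,\ \nm{x}_{\sharp}\leq\rho^{-1}\}
$$
and assume that this set is nonempty, since otherwise the RWP holds trivially.

\begin{lemma}(Theorem 1 in \cite{zy}) \label{zy}
Let $1\leq p\leq\infty$. If $\nm{\Phi x}_{\ell_p}\geq\alpha$ on $T_\rho$, then $\Phi$ has the $(p,\rho,\alpha)$-RWP over $B_\sharp$. In a CS space with bound $L$ and for $\rho\leq1/(4L)$, this property implies that, for all $x^\natural\in\mathcal{H}$ and $\nm{e}_{\ell_p}\leq\varepsilon$, each solution $x^\star$ of (\ref{min}) obeys
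$$
\nm{x^\star-x^\natural}_2\leq4\rho\nm{x^\natural-a}_\sharp+\frac{2\varepsilon}{\alpha}\quad\text{for all }a\in\mathcal{A}.
$$
\end{lemma}

Next, we specify the operators. We call $\xi\in\R^n$ a $K$-subgaussian generator if its entries are independent, have mean zero and variance one, and satisfy $P(|\xi_j|>t)\leq2e^{-t^2/K^2}$ for all $t>0$.

\begin{definition}
A structured operator is a random map $\Phi x=V_x\xi$, where $\xi$ is a $K$-subgaussian generator, $x\mapsto V_x\in\R^{m\times n}$ is a fixed linear map on $\mathcal{H}$, and every row of $V_x$ has Euclidean norm $\nm{x}_2$. It is called Gaussian if $\xi=g$.
\end{definition}

Thus the entries of $\Phi$ are linear in $\xi$, and each row is isotropic: $E(\Phi x)_i^2=\nm{x}_2^2$. For $q\in\{1,2\}$ and $V\in\R^{m\times n}$, put
$$
\nm{V}_{(q)}=m^{-1/q}\max_{\nm{z}_2=1}\nm{Vz}_{\ell_q}.
$$
For a nonempty set $\cV$ of such matrices, define
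$$
d_q(\cV)=\sup_{V\in\cV}\nm{V}_{(q)},\qquad \Gamma_q(\cV)=d_q(\cV)+\gamma_2(\cV,\nm{\cdot}_{(q)}).
$$
Here $\gamma_2$ is Talagrand's functional \cite{t}, the infimum of $\sup_{V\in\cV}\sum_{j\geq0}2^{j/2}\,\mathrm{dist}(V,\cV_j)$ over subsets $\cV_j\subseteq\cV$ with $|\cV_0|=1$ and $|\cV_j|\leq2^{2^j}$. By the Cauchy--Schwarz inequality, $d_1\leq d_2$ and $\Gamma_1\leq\Gamma_2$. For a structured operator and $T\subseteq\mathcal{H}$, the symbols $d_q(T)$ and $\Gamma_q(T)$ refer to $\cV=\{V_x:x\in T\}$.\\

\noindent
{\bf Example 1} A matrix with independent entries corresponds to $V_x=I_m\otimes x^{T}$, so that $\nm{V_x}_{(q)}=\nm{x}_2/\sqrt m$. For a symmetric set $T$ of unit vectors we get $d_q(T)=m^{-1/2}$ and, by the majorizing measure theorem \cite{t}, $\Gamma_q(T)\leq Cw(T)/\sqrt m$.\\

\noindent
{\bf Example 2} Fix any $\Omega\subseteq\mathbb{Z}_N$ with $|\Omega|=m$. The partial random circulant matrix $\Phi_\Omega$ is given by $(\Phi_\Omega x)_i=\sum_{j\in\mathbb{Z}_N}\xi_{i-j}x_j$ for $i\in\Omega$. The rows of $V_x=(x_{i-k})_{i\in\Omega,k\in\mathbb{Z}_N}$ are permutations of $x$, so $\Phi_\Omega$ is a structured operator. Since the Fourier transform diagonalizes circulant matrices,
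\begin{align}
\nm{V_x}_{(2)}\leq\frac1{\sqrt m}\max_k\Big|\sum_jx_je^{2\pi\mathrm{i}jk/N}\Big|. \label{fourier}
\end{align}
Row submatrices of random Toeplitz and Hankel matrices and of multidimensional cyclic convolutions are structured operators as well.\\

The Euclidean behaviour of structured operators is known. The next lemma is the theorem of \cite{kmr} for matrices of Frobenius norm $\sqrt m$, together with its integrated form.

\begin{lemma}(Theorem 3.1 in \cite{kmr}) \label{kmr}
Let $\cV$ be a set of $m\times n$ matrices with unit rows and $\Gamma_2(\cV)\leq1$, and let $\xi$ be a $K$-subgaussian generator. Then $Y=\sup_{V\in\cV}|m^{-1}\nm{V\xi}_{\ell_2}^2-1|$ satisfies $EY\leq C_K\Gamma_2(\cV)$ and
$$
P\big(Y>C_K\Gamma_2(\cV)+t\big)\leq2\exp\big(-c_Kt^2/d_2(\cV)^2\big),\qquad0<t\leq1.
$$
\end{lemma}

\section{Small chaining functional implies nearly normal measurements}
In this section, we prove the main result. For a probability measure $\lambda$ on $\R$ with a finite first moment, let
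$$
W(\lambda)=\sup_{\phi\ \text{1-Lipschitz}}\Big(\int\phi\,d\lambda-E\phi(G)\Big)
$$
be its Wasserstein distance to the standard normal law. For $z\in\R^m$, we write $W(z)$ for this distance when $\lambda$ is the empirical distribution of the coordinates of $z$. Clearly,
\begin{align}
|W(z)-W(z')|\leq\frac1m\nm{z-z'}_{\ell_1}. \label{lip}
\end{align}
Two lemmas are needed. The first reduces the supremum to finitely many test functions.

\begin{lemma} \label{test}
For each integer $r\geq2$ there is a set $\mathcal{F}=-\mathcal{F}$ of $2^{2r^2+2}$ piecewise linear 1-Lipschitz functions such that, for every $\lambda$ as above,
$$
W(\lambda)\leq\max_{\phi\in\mathcal{F}}\Big(\int\phi\,d\lambda-E\phi(G)\Big)+\frac3r.
$$
\end{lemma}

\noindent
{\bf Proof.} Divide $[-r,r)$ into $2r^2$ half-open intervals of length $1/r$ and add the two remaining half-lines. Let $\mathcal{F}$ consist of the continuous functions that vanish at $0$ and have slope $1$ or $-1$ on each of these sets $I$. Put $H(t)=P(G\leq t)-\lambda((-\infty,t])$. Integration by parts gives $\int\phi\,d\lambda-E\phi(G)=\int\phi'H\,dt$ for Lipschitz $\phi$. Hence $W(\lambda)=\int|H|$, and the maximum over $\mathcal{F}$ equals $\sum_I|\int_IH|$.

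On a bounded $I$, the oscillation of $H$ is at most $\lambda(I)+P(G\in I)$, so
$$
\int_I|H|\leq\Big|\int_IH\Big|+\frac{\lambda(I)+P(G\in I)}{r}.
$$
On $I=[r,\infty)$ we have $|H(t)|\leq H(t)+2P(G>t)$, so $\int_I|H|$ exceeds $|\int_IH|$ by at most $2E(G-r)_+\leq1/(4r)$. The other half-line is symmetric. Summing over $I$ proves the lemma.\\

The second lemma is the key step. For $0<\theta<\pi/2$, let
$$
Q\phi(t)=E\,\phi(t\cos\theta+G\sin\theta).
$$
Regard $\R^n$ as the span of the first $n$ standard basis vectors $e_1,\ldots,e_n$ of $\R^{n+m}$. Let $g,h$ be independent standard normal vectors in $\R^{n+m}$, and put
$$
g'=g\cos\theta+h\sin\theta,\qquad g''=g\sin\theta-h\cos\theta.
$$
These are again independent standard normal vectors. This rotation goes back to the proof of Gaussian concentration by Maurey and Pisier \cite{p}. Here we use it to write an increment with respect to the matrix as an average of linear functions of $g''$.

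\begin{lemma} \label{key}
Let $\phi$ be piecewise linear and 1-Lipschitz, and let $V,\tilde V\in\R^{m\times n}$ have unit rows $v_i,\tilde v_i$. There is a measurable map $u=u_{\phi,V,\tilde V}:\R^{n+m}\to\R^{n+m}$ with $\nm{u(z)}_2\leq\frac\pi2\nm{\tilde V-V}_{(1)}$ for all $z$, such that for every value of $g$,
$$
\frac1m\sum_{i=1}^m\big(Q\phi(\ip{\tilde v_i}{g})-Q\phi(\ip{v_i}{g})\big)=\cot\theta\ E_h\ip{u(g')}{g''}.
$$
\end{lemma}

\noindent
{\bf Proof.} Put $b_i=\tilde v_i-v_i$. We join $v_i$ to $\tilde v_i$ by a semicircle that uses a separate extra coordinate for each row:
$$
v_i(\tau)=\frac{v_i+\tilde v_i}{2}-\frac{\cos\tau}{2}\,b_i+\frac{\sin\tau}{2}\,\nm{b_i}_2\,e_{n+i},\qquad0\leq\tau\leq\pi.
$$
The vectors $v_i+\tilde v_i$, $b_i$ and $e_{n+i}$ are orthogonal, so $\nm{v_i(\tau)}_2^2=\frac14\nm{v_i+\tilde v_i}_2^2+\frac14\nm{b_i}_2^2=1$. In particular, the derivative $\dot v_i(\tau)$ is orthogonal to $v_i(\tau)$.

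Let $M=m\nm{\tilde V-V}_{(1)}$. By duality, $\nm{\sum_ia_ib_i}_2\leq M$ for all $a\in[-1,1]^m$. Averaging the square over $a\in\{-1,1\}^m$ gives $\sum_i\nm{b_i}_2^2\leq M^2$. Therefore, for all $a\in[-1,1]^m$,
$$
\Big\lVert\sum_ia_i\dot v_i(\tau)\Big\rVert_2^2=\frac{\sin^2\tau}{4}\Big\lVert\sum_ia_ib_i\Big\rVert_2^2+\frac{\cos^2\tau}{4}\sum_ia_i^2\nm{b_i}_2^2\leq\frac{M^2}{4}.
$$
With $\phi'$ denoting the right derivative, it follows that
$$
u(z)=\frac1m\int_0^\pi\sum_{i=1}^m\phi'(\ip{v_i(\tau)}{z})\,\dot v_i(\tau)\,d\tau
$$
has the stated norm bound.

Now fix $i$ and $\tau$, and write $v=v_i(\tau)$ and $\dot v=\dot v_i(\tau)$. The variable $\ip{v}{h}$ is standard normal, and it is independent of the centered variable $\ip{\dot v}{h}$. Hence
$$
E_h\big[\phi'(\ip{v}{g'})\ip{\dot v}{g''}\big]=\sin\theta\ (Q\phi')(\ip{v}{g})\,\ip{\dot v}{g}=\tan\theta\ \frac{d}{d\tau}Q\phi(\ip{v_i(\tau)}{g}),
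$$
where the last step uses $(Q\phi)'=\cos\theta\ Q\phi'$. Integrating over $\tau$ and averaging over $i$ completes the proof.\\

Since the bound on $u$ holds pointwise, we can condition on $g'$ and run a subgaussian chaining argument in $g''$. Chaining after decoupling is also the strategy of \cite{kmr} for quadratic forms.

\begin{theorem} \label{main}
Let $\cV$ be any nonempty set of $m\times n$ matrices with unit rows, and write $\Gamma=\Gamma_1(\cV)$. Then
$$
E\sup_{V\in\cV}W(Vg)\leq C(\sqrt\Gamma+\Gamma).
$$
Moreover, for $t>0$ the supremum exceeds its mean by more than $t$ with probability at most $\exp(-t^2/(2d_1(\cV)^2))$.
\end{theorem}

\noindent
{\bf Proof.} By (\ref{lip}), the supremum is a $d_1(\cV)$-Lipschitz function of $g$, so the second claim is Gaussian concentration. For the first, fix an integer $r\geq2$, put $\theta=1/r$, and take $\mathcal{F}$ from Lemma \ref{test}. For $\phi\in\mathcal{F}$ and $V\in\cV$, define
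$$
X_{\phi,V}=\frac1m\sum_{i=1}^mQ\phi(\ip{v_i}{g})-E\phi(G).
$$

Firstly, we remove the smoothing. For fixed $g$ and $V$, let $Z$ be a uniformly chosen coordinate of $Vg$, and let $\lambda$ be the law of $Z\cos\theta+G\sin\theta$ with $G$ independent of $Z$. Since $E|Z|\leq1+W(Vg)$, Lemma \ref{test} gives
\begin{align*}
W(Vg)&\leq W(\lambda)+(1-\cos\theta)E|Z|+\sin\theta\\
&\leq\max_{\phi\in\mathcal{F}}X_{\phi,V}+4\theta+\frac{\theta^2}{2}\big(1+W(Vg)\big).
\end{align*}
The maximum is nonnegative and $\theta\leq1/2$, so
\begin{align}
W(Vg)\leq2\max_{\phi\in\mathcal{F}}X_{\phi,V}+\frac5r. \label{smooth}
\end{align}

Next, choose sets $\cV_j$ as in the definition of $\gamma_2$ and points $\pi_jV\in\cV_j$ such that
\begin{align}
\sum_{j\geq0}2^{j/2}\nm{V-\pi_jV}_{(1)}\leq\Gamma\quad\text{for all }V\in\cV. \label{chain}
\end{align}
Let $j_0$ be the least integer with $2^{j_0}\geq2r^2+2$. Each $X_{\phi,V}$ is a $d_1(\cV)$-Lipschitz function of $g$, and it has mean zero because the rows are unit vectors. There are at most $2^{2^{j_0+1}}$ pairs in $\mathcal{F}\times\cV_{j_0}$. Gaussian concentration and a union bound therefore give
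\begin{align}
E\max_{\phi\in\mathcal{F},\,V\in\cV_{j_0}}X_{\phi,V}\leq C2^{j_0/2}d_1(\cV)\leq Cr\Gamma. \label{start}
\end{align}

To control the remaining links, let
$$
\Xi=\sup_{j>j_0}\ \max\ \frac{|\ip{u_{\phi,V,\tilde V}(g')}{g''}|}{2^{j/2}\nm{\tilde V-V}_{(1)}},
$$
where the maximum is over $\phi\in\mathcal{F}$, $V\in\cV_{j-1}$ and $\tilde V\in\cV_j$, and $0/0=0$. At level $j$ there are at most $2^{2^{j+1}}$ triples. Given $g'$, each ratio is the modulus of a centered normal variable with standard deviation at most $\frac\pi22^{-j/2}$. Thus
$$
P(\Xi>t)\leq\sum_{j\geq1}2^{2^{j+1}}\cdot2\exp(-2^{j+1}t^2/\pi^2)\leq Ce^{-ct^2}\quad\text{for }t\geq2\pi,
$$
and so $E\,\Xi\leq C$. By (\ref{chain}), $\pi_jV\to V$, and $X_{\phi,V}$ is continuous in $V$. Applying Lemma \ref{key} to each link, we obtain for all $\phi$ and $V$ simultaneously
$$
X_{\phi,V}-X_{\phi,\pi_{j_0}V}\leq\cot\theta\ E_h\Xi\sum_{j>j_0}2^{j/2}\nm{\pi_jV-\pi_{j-1}V}_{(1)}\leq3r\Gamma\,E_h\Xi.
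$$
Together with (\ref{smooth}) and (\ref{start}), this yields $E\sup_VW(Vg)\leq Cr\Gamma+5/r$. Finally, take $r=\lceil\Gamma^{-1/2}\rceil+1$.\\

\noindent
{\bf Remark 1} The square root in Theorem \ref{main} is optimal for general sets $\cV$, even with $\Gamma_2$ in place of $\Gamma_1$. Let $\theta$ be small, $k=\lceil\theta^{-4}\rceil$ and $m=k^2$. Take orthonormal vectors $e_a$ and $e_{a,b}$ for $1\leq a,b\leq k$. For $S\subseteq\{1,\ldots,k\}$, let the row $(a,b)$ of $V_S$ be $e_a\cos\theta+e_{a,b}\sin\theta$ if $a\in S$, and $e_a$ otherwise. These $2^k$ matrices satisfy $\nm{V_S}_{(2)}\leq2/\sqrt k$ and $\nm{V_S-V_{S'}}_{(2)}\leq\theta^2/\sqrt k+\theta/k$, so $\Gamma_2\leq C\theta^2$.

Now take $\phi(t)=\theta\cos(t/\theta)$, for which $Q\phi(t)=e^{-1/2}\phi(t)+O(\theta^2(1+|t|))$. Choosing $S=\{a:\phi(\ip{e_a}{g})<0\}$ shows that, as $\theta\to0$,
$$
E\sup_SW(V_Sg)\geq E\big[(Q\phi-\phi)(G)\,1_{\{\phi(G)<0\}}\big]=\Big(\frac{1-e^{-1/2}}{\pi}+o(1)\Big)\theta\geq c\sqrt{\Gamma_2}.
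$$

\section{Nearly normal measurements imply RWP and $RIP_{p,2}$}
We now turn Theorem \ref{main} into bounds for $\ell_p$ losses, beginning with Gaussian generators. Put $\nu_p=(E|G|^p)^{1/p}$, so that $\nu_1=\sqrt{2/\pi}$. We will repeatedly use H\"older's inequality in the form
\begin{align}
m^{-1/p}\nm{z}_{\ell_p}\geq m^{-1}\nm{z}_{\ell_1},\qquad z\in\R^m,\ 1\leq p\leq\infty. \label{holder}
\end{align}

\begin{theorem} \label{gauss}
Let $\Phi$ be a Gaussian structured operator, $T$ a nonempty set of unit vectors, and $0<\delta<1$.\\
(a) If $\Gamma_1(T)\leq c\delta^2$, then with probability at least $1-\exp(-c\delta^2/d_1(T)^2)$, every $x\in T$ satisfies
$$
W(\Phi x)\leq\delta\quad\text{and hence}\quad\big|m^{-1}\nm{\Phi x}_{\ell_1}-\nu_1\big|\leq\delta.
$$
(b) If $1\leq p<\infty$ and $\Gamma_1(T)\leq c_{p,\delta}$, then with probability at least $1-\exp(-c_{p,\delta}/d_1(T)^2)$, we have $\nm{\Phi x}_{\ell_p}\geq(1-\delta)\nu_pm^{1/p}$ on $T$.\\
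(c) If $1\leq p\leq2$ and $\Gamma_2(T)\leq c_{p,\delta}$, then with probability at least $1-3\exp(-c_{p,\delta}/d_2(T)^2)$,
$$
(1-\delta)\nu_pm^{1/p}\leq\nm{\Phi x}_{\ell_p}\leq(1+\delta)\nu_pm^{1/p}\quad\text{for all }x\in T.
$$
\end{theorem}

For $T=T_\rho$, part (b) gives the RWP with $\alpha=(1-\delta)\nu_pm^{1/p}$, which matches the identity $E\nm{\Phi x}_{\ell_p}^p=m\nu_p^p$. When $T$ is the set of $s$-sparse unit vectors, the conclusion of (c) is the $(\nu_pm^{1/p},s,\delta)$-$RIP_{p,2}$ of \cite{jhf,zy}.\\

\noindent
{\bf Proof.} Part (a) is Theorem \ref{main} with $t=\delta/2$, followed by the choice $\phi(t)=\pm|t|$. For (b), choose $R$ such that $\psi(t)=\min(|t|,R)^p$ satisfies $E\psi(G)\geq(1-\delta/2)^p\nu_p^p$. This function is $pR^{p-1}$-Lipschitz, so
$$
m^{-1}\nm{\Phi x}_{\ell_p}^p\geq(1-\delta/2)^p\nu_p^p-pR^{p-1}W(\Phi x).
$$
It remains to apply (a) with an accuracy that is small in terms of $p$ and $\delta$.

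For $p=2$, part (c) is Lemma \ref{kmr}. For $p<2$, we use $|t|^p\leq\psi(t)+R^{p-2}t^2$. On the event $\sup_T\nm{\Phi x}_{\ell_2}^2\leq2m$ provided by Lemma \ref{kmr}, this gives
$$
m^{-1}\nm{\Phi x}_{\ell_p}^p\leq\nu_p^p+pR^{p-1}W(\Phi x)+2R^{p-2}.
$$
Taking $R$ large and then applying (a) once yields both inequalities.\\

For other generators the measurements need not be nearly normal. However, the statement that no small set of coordinates carries much energy is a bound on the supremum of a linear process. It can therefore be transferred from $g$ to $\xi$ by Talagrand's comparison theorem (\cite{t}; see Section 8.6 in \cite{v}). This theorem states that for bounded $U\subseteq\R^n$ and $t>0$, with probability at least $1-2e^{-t^2}$,
\begin{align}
\sup_{u\in U}|\ip{\xi}{u}|\leq CK\Big(w(U)+t\sup_{u\in U}\nm{u}_2\Big). \label{comp}
\end{align}

\begin{theorem} \label{sub}
Let $\Phi$ be a structured operator with a $K$-subgaussian generator, and let $T$ be a nonempty set of unit vectors with $\Gamma_2(T)\leq c_K$. Then with probability at least $1-4\exp(-c_K/d_2(T)^2)$,
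$$
c_Km\leq\nm{\Phi x}_{\ell_1}\leq2m\quad\text{for all }x\in T.
$$
If $T=T_\rho$, then on this event $\Phi$ has the $(p,\rho,c_Km^{1/p})$-RWP over $B_\sharp$ for all $1\leq p\leq\infty$ simultaneously.
\end{theorem}

\noindent
{\bf Proof.} Let $0<\beta<1$ be a constant to be chosen, and assume $\Gamma_2(T)\leq\beta^6$. Since $d_2(T)\geq m^{-1/2}$, we have $m\geq\beta^{-12}$, so $k=\lceil\beta^4m\rceil$ is at most $2\beta^4m$. Let $\nm{z}_{[k]}$ be the Euclidean norm of the $k$ coordinates of $z$ with largest modulus.

The function $\psi(t)=\min(t^2,\beta^{-2})$ is $2/\beta$-Lipschitz. Since $t^2-\psi(t)\leq\beta^2t^4/4$, we have $E\psi(G)\geq1-\beta^2$. Hence, for every $z\in\R^m$,
$$
\frac{\nm{z}_{[k]}^2}{m}\leq\frac{k}{m\beta^2}+\frac1m\sum_{i=1}^m\big(z_i^2-\psi(z_i)\big)\leq3\beta^2+\Big|\frac{\nm{z}_{\ell_2}^2}{m}-1\Big|+\frac2\beta W(z).
$$
Applying Lemma \ref{kmr} and Theorem \ref{main} to $z=V_xg$, we get $E\sup_{x\in T}\nm{V_xg}_{[k]}^2\leq C\beta^2m$.

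Consider $U=\{V_x^Tb:x\in T,\ b\in\R^m\text{ a $k$-sparse unit vector}\}$. The last bound shows that $w(U)\leq C\beta\sqrt m$, and the elements of $U$ have norm at most $d_2(T)\sqrt m$. We use (\ref{comp}) with $t=\beta/d_2(T)$ and fix $\beta$ small in terms of $K$. Then
$$
\sup_{x\in T}\nm{\Phi x}_{[k]}\leq CK\beta\sqrt m\leq\frac{\sqrt m}{2}
$$
with probability at least $1-2\exp(-\beta^2/d_2(T)^2)$.

If $c_K$ is small enough, Lemma \ref{kmr} also gives $m/2\leq\nm{\Phi x}_{\ell_2}^2\leq2m$ on $T$, outside an event of probability $2\exp(-c_K/d_2(T)^2)$. The upper bound on $\nm{\Phi x}_{\ell_1}$ follows from (\ref{holder}). After the $k$ largest coordinates of $\Phi x$ are removed, the others have sum of squares at least $m/4$ and modulus at most $\frac12\sqrt{m/k}$. Therefore $\nm{\Phi x}_{\ell_1}\geq\frac12\sqrt{mk}\geq\beta^2m/2$. The RWP follows from (\ref{holder}) and Lemma \ref{zy}.\\

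\noindent
{\bf Remark 2} In Example 1, the hypothesis holds when $m\geq C_Kw(T_\rho)^2$, and the probability is $1-4e^{-c_Km}$. So Theorem \ref{sub} contains Theorem 4 in \cite{zy}, up to constants. The isotropy of each row cannot be weakened to $E\nm{\Phi x}_{\ell_2}^2=m\nm{x}_2^2$. Indeed, let $H$ be the $m\times m$ Walsh matrix, let $V_x=\mathrm{diag}(Hx)$, and let $x$ be the normalized indicator of a subgroup of order $s$. Then $\Gamma_2(\{x\})=\sqrt{s/m}$, but $E\nm{\Phi x}_{\ell_1}\leq m/\sqrt s$.\\

A main reason for using the $\ell_1$ loss is that it can ignore gross errors. To quantify this, put
$$
t_0=\sqrt{2\log2},\qquad\eta_0=P(|G|>t_0)=0.239\ldots,
$$
and consider the program
\begin{align}
\min_x\,\nm{\Phi x-y}_{\ell_1}\quad\text{subject to}\quad\nm{x}_\sharp\leq R. \label{lad}
\end{align}
For matrices with independent Gaussian entries, $\eta_0$ is the exact threshold for the fraction of adversarial outliers that $\ell_1$ regression corrects \cite{dmt,kp}. The argument of those papers needs only that the measurements are nearly normal, as the next theorem shows.

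\begin{theorem} \label{out}
Consider a CS space with bound $L$, and let $\rho\leq1/(4L)$ and $0\leq\eta<\eta_0$. Suppose that $W(\Phi x)\leq\eta_0-\eta$ for all $x\in T_\rho$. Then for all $x^\natural\in\mathcal{H}$, $e\in\R^m$ and $R\geq\nm{x^\natural}_\sharp$, each solution $x^\star$ of (\ref{lad}) with $y=\Phi x^\natural+e$ obeys
\begin{align}
\nm{x^\star-x^\natural}_2\leq4\rho\nm{x^\natural-a}_\sharp+2\rho\big(R-\nm{x^\natural}_\sharp\big)+\frac{2\nm{e_{S^c}}_{\ell_1}}{(\eta_0-\eta)m} \label{outlier}
\end{align}
for all $a\in\mathcal{A}$ and all index sets $S$ with $|S|\leq\eta m$. For a Gaussian structured operator with $\Gamma_1(T_\rho)\leq c(\eta_0-\eta)^2$, the hypothesis holds with probability at least $1-\exp(-c(\eta_0-\eta)^2/d_1(T_\rho)^2)$.
\end{theorem}

\noindent
{\bf Proof.} The last claim is Theorem \ref{gauss}(a). The function $\phi(t)=|t|-2(|t|-t_0)_+$ is 1-Lipschitz. Since $E(|G|-t_0)_+=\nu_1/2-t_0\eta_0$, we have $E\phi(G)=2t_0\eta_0$. For $z=\Phi x$ with $x\in T_\rho$, the bound $\nm{z_S}_{\ell_1}\leq\eta mt_0+\sum_i(|z_i|-t_0)_+$ and the fact that $t_0>1$ give
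\begin{align}
\frac{\nm{z_{S^c}}_{\ell_1}-\nm{z_S}_{\ell_1}}{m}\geq\frac1m\sum_i\phi(z_i)-2t_0\eta\geq2t_0(\eta_0-\eta)-W(z)\geq\eta_0-\eta. \label{gap}
\end{align}

Put $v=x^\star-x^\natural$. Since $x^\natural$ is feasible, $\nm{\Phi v-e}_{\ell_1}\leq\nm{e}_{\ell_1}$, and the triangle inequality yields
$$
\nm{(\Phi v)_{S^c}}_{\ell_1}-\nm{(\Phi v)_S}_{\ell_1}\leq2\nm{e_{S^c}}_{\ell_1}.
$$
If $\nm{v}_2>\rho\nm{v}_\sharp$, then $v/\nm{v}_2\in T_\rho$, and (\ref{gap}) bounds $\nm{v}_2$ by the last term of (\ref{outlier}).

Otherwise, split $v=v_1+v_2$ as in Definition 2. Then
$$
R\geq\nm{x^\star}_\sharp\geq\nm{a}_\sharp+\nm{v_1}_\sharp-\nm{x^\natural-a}_\sharp-\nm{v_2}_\sharp\geq\nm{x^\natural}_\sharp-2\nm{x^\natural-a}_\sharp+\nm{v}_\sharp-2L\nm{v}_2.
$$
Here $2L\nm{v}_2\leq\frac12\nm{v}_\sharp$, so $\nm{v}_\sharp\leq4\nm{x^\natural-a}_\sharp+2(R-\nm{x^\natural}_\sharp)$. Multiplying by $\rho$ bounds $\nm{v}_2$ by the first two terms of (\ref{outlier}).

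\section{Recovery results for circulant matrices via RWP}
We now apply the general theorems to the matrix $\Phi_\Omega$ of Example 2. The set $\Omega$ is arbitrary but fixed before the generator is drawn. For example, it may be an interval or an equally spaced grid. Let $U_k$ be the set of $k$-sparse unit vectors in $\R^N$.

\begin{lemma}(Section 4 in \cite{kmr}) \label{circ}
For $\Phi_\Omega$ and $1\leq k\leq N$, we have $d_2(U_k)\leq\sqrt{k/m}$ and $\Gamma_2(U_k)\leq C\sqrt{k/m}\,\log(2k)\log(2N)$.
\end{lemma}

\begin{cor} \label{sparse}
Let $1\leq s\leq N$, $\Lambda=s\log^2(2s)\log^2(2N)$, $\Phi=\Phi_\Omega$ and $\nm{\cdot}_\sharp=\nm{\cdot}_{\ell_1}$, and let $\mathcal{A}$ be the set of $s$-sparse vectors.\\
(a) Let the generator be $K$-subgaussian and $m\geq C_K\Lambda$. With probability at least $1-4e^{-c_Km/s}$, for all $1\leq p\leq\infty$, $x^\natural\in\R^N$ and $\nm{e}_{\ell_p}\leq\varepsilon$, each solution of (\ref{min}) obeys
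$$
\nm{x^\star-x^\natural}_{\ell_2}\leq\frac1{\sqrt s}\min_{a\in\mathcal{A}}\nm{x^\natural-a}_{\ell_1}+\frac{C_K}{m^{1/p}}\,\varepsilon.
$$
(b) Let the generator be Gaussian and $0<\delta<1$. If $m\geq C\delta^{-4}\Lambda$, then $\Phi$ has the $(\nu_1m,s,\delta)$-$RIP_{1,2}$ with probability at least $1-e^{-c\delta^2m/s}$. If $1<p\leq2$ and $m\geq C_{p,\delta}\Lambda$, then it has the $(\nu_pm^{1/p},s,\delta)$-$RIP_{p,2}$ with probability at least $1-3e^{-c_{p,\delta}m/s}$.\\
(c) Let the generator be Gaussian, $0\leq\eta<\eta_0$ and $m\geq C_\eta\Lambda$. With probability at least $1-e^{-c_\eta m/s}$, the conclusion (\ref{outlier}) of Theorem \ref{out} holds with $\rho=1/(4\sqrt s)$.
\end{cor}

\noindent
{\bf Proof.} Part (b) is Theorem \ref{gauss} with $T=U_s$, combined with Lemma \ref{circ}. For the other parts, put $\rho=1/(4\sqrt s)$, fix $0<\beta\leq1/2$, and let $k=\min(N,\lceil16s/\beta^2\rceil)$. We claim that for each $x\in T_\rho$ there is $u\in U_k$ with
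\begin{align}
\nm{\Phi(x-u)}_{\ell_1}\leq2\beta\sup_{u'\in U_k}\nm{\Phi u'}_{\ell_1}. \label{approx}
\end{align}
If $k=N$, take $u=x$. Otherwise, sort the coordinates of $x$ by decreasing modulus and cut them into consecutive blocks $S_0,S_1,\ldots$ of length $k$ (the last may be shorter). Each entry on $S_{j+1}$ has modulus at most $\nm{x_{S_j}}_{\ell_1}/k$, so $\sum_{j\geq1}\nm{x_{S_j}}_{\ell_2}\leq\nm{x}_{\ell_1}/\sqrt k\leq\beta$. Thus $1-\beta\leq\nm{x_{S_0}}_{\ell_2}\leq1$. With $u=x_{S_0}/\nm{x_{S_0}}_{\ell_2}$, the identity $x-u=(\nm{x_{S_0}}_{\ell_2}-1)u+\sum_{j\geq1}x_{S_j}$ proves (\ref{approx}).

For (a), let $\kappa$ be the constant in the lower bound of Theorem \ref{sub} and take $\beta=\kappa/8$. By Lemma \ref{circ}, that theorem applies to $U_k$ and gives $\kappa m\leq\nm{\Phi u}_{\ell_1}\leq2m$ there, with the stated probability. Then (\ref{approx}) gives $\nm{\Phi x}_{\ell_1}\geq\kappa m/2$ on $T_\rho$, and we conclude by (\ref{holder}) and Lemma \ref{zy}.

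For (c), take $\beta=(\eta_0-\eta)/5$. Theorem \ref{gauss}(a) gives $W(\Phi u)\leq\beta$ and $\nm{\Phi u}_{\ell_1}\leq2m$ on $U_k$, with the stated probability. By (\ref{lip}) and (\ref{approx}), $W(\Phi x)\leq5\beta$ on $T_\rho$, so Theorem \ref{out} applies.\\

In a general CS space, $T_\rho$ may contain many vectors concentrated on a few frequencies, and then (\ref{fourier}) is too large. We therefore multiply the signal by independent random signs $\zeta=(\zeta_1,\ldots,\zeta_N)$ first, as is done for the $\ell_2$ loss in \cite{ors}. The entrywise product is denoted by $\circ$.

To bound the chaining functional, we pass from Rademacher averages to uniform covering numbers as in \cite{sst}, using the following result of \cite{abch} (see Theorem 12.8 in \cite{ab}). Let $F\subseteq[-B,B]^M$ and $0<u\leq B$. A set $J$ of coordinates is called shattered if there are levels $(r_j)_{j\in J}$ such that, for each $\omega\in\{-1,1\}^J$, some $z\in F$ has $\omega_j(z_j-r_j)\geq u/4$ for all $j\in J$. If all shattered sets have at most $d$ elements, then $F$ is covered by at most
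\begin{align}
\exp\big(Cd\log^2(2MB/u)\big) \label{fat}
\end{align}
$\ell_\infty$-balls of radius $u$.

\begin{lemma} \label{signs}
Let $T\subseteq\R^N$ be a nonempty symmetric set of unit vectors, and let $\mathcal{E}\subseteq[-1,1]^N$ have at most $2N$ elements. Put $\nm{x}_\zeta=\max_{f\in\mathcal{E}}|\ip{\zeta\circ f}{x}|$ and $l=\log(2N)$. With probability at least $1-\frac12N^{-2}$,
$$
\sup_{x\in T}\nm{x}_\zeta\leq Cw(T)\,l^{1/2},\qquad\gamma_2(T,\nm{\cdot}_\zeta)\leq Cw(T)\,l^{5/2}.
$$
\end{lemma}

\noindent
{\bf Proof.} Write $w=w(T)$, and note that $w\geq\nu_1$ by symmetry. We use two standard facts. The contraction principle gives $E\sup_{x\in U}\ip{\zeta\circ b}{x}\leq C\nm{b}_{\ell_\infty}w(U)$ for bounded $U$. A convex 1-Lipschitz function of $\zeta$ exceeds its mean by more than $t$ with probability at most $e^{-t^2/8}$ (Theorem 6.10 in \cite{blm}). Applied to $\sup_{x\in T}\ip{\zeta\circ f}{x}$ for each $f\in\mathcal{E}$, they give the first bound outside an event of probability $\frac14N^{-2}$.

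For each integer power of two $u\in[1/N,2\sqrt N]$, put $\tau=u/(Al)$, where $A$ is a large absolute constant, and let $D_u=\{x\in T-T:\nm{x}_2\leq\tau\}$. For $J\subseteq\mathcal{E}$ with $|J|=d\geq1$, let $b_\omega=\sum_{f\in J}\omega_ff$, where $\omega$ is a vector of independent random signs, and define
$$
Z_{u,J}=E_\omega\sup_{x\in D_u}\ip{\zeta\circ b_\omega}{x}.
$$
We have $E\nm{b_\omega}_{\ell_\infty}\leq\sqrt{2dl}$. Hence $Z_{u,J}$ is a convex function of $\zeta$ with mean at most $Cw\sqrt{dl}$ and Lipschitz constant at most $\tau\sqrt{2dl}$. There are at most $e^{dl}$ sets $J$ of size $d$ and at most $Cl$ values of $u$. Taking $t=C\sqrt{dl}$ and a union bound, we find that outside an event of probability $\frac14N^{-2}$,
$$
Z_{u,J}\leq Cw\sqrt{dl}+C\tau dl\leq Cw\sqrt{dl}+\frac{ud}{8}\quad\text{for all $u$ and $J$},
$$
provided $A$ is large enough.

Fix such a $\zeta$, and consider $F=\{(\ip{\zeta\circ f}{x})_{f\in\mathcal{E}}:x\in D_u\}$ with $B=2\sqrt N$. If $J$ is shattered, then averaging over $\omega$ gives $Z_{u,J}\geq ud/4$, and therefore $d\leq Cw^2l/u^2$. By (\ref{fat}), $F$ is covered by $\exp(Cw^2l^3/u^2)$ balls of radius $u$. By Sudakov's inequality, $T$ has a Euclidean $\tau$-net $T'\subseteq T$ with $\log|T'|\leq Cw^2l^2/u^2$, and $T\subseteq T'+D_u$. Consequently the covering numbers $\mathcal{N}(t)$ of $T$ in $\nm{\cdot}_\zeta$ satisfy
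$$
\log\mathcal{N}(t)\leq Cw^2l^3/t^2,\qquad4/N\leq t\leq2\sqrt N.
$$
Since $\nm{x}_\zeta\leq\sqrt N\nm{x}_2$, we also have $\mathcal{N}(t)=1$ for $t>2\sqrt N$, and $\mathcal{N}(t)\leq(1+2\sqrt N/t)^N$ for all $t>0$. Dudley's bound now gives
$$
\gamma_2(T,\nm{\cdot}_\zeta)\leq C\int_0^\infty\sqrt{\log\mathcal{N}(t)}\,dt\leq C+Cwl^{5/2}\leq Cwl^{5/2}.
$$

With this lemma, we obtain a counterpart of Theorem 4 in \cite{zy} for an operator that can be applied in $O(N\log N)$ operations.

\begin{cor} \label{all}
Let $\Phi x=\Phi_\Omega(\zeta\circ x)$, where $\zeta$ is independent of the generator.\\
(a) Let the generator be $K$-subgaussian, let $\nm{\cdot}_\sharp$ be any norm on $\R^N$, and let $\rho>0$. If
$$
m\geq C_K\,w(T_\rho)^2\log^5(2N),
$$
then with probability at least $1-N^{-2}$, $\Phi$ has the $(p,\rho,c_Km^{1/p})$-RWP over $B_\sharp$ for all $1\leq p\leq\infty$. In a CS space with bound $L\leq1/(4\rho)$, each solution of (\ref{min}) then obeys
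$$
\nm{x^\star-x^\natural}_2\leq4\rho\nm{x^\natural-a}_\sharp+\frac{C_K}{m^{1/p}}\,\varepsilon
$$
for all $x^\natural\in\R^N$, $\nm{e}_{\ell_p}\leq\varepsilon$ and $a\in\mathcal{A}$.\\
(b) Let the generator be Gaussian, let $T$ be a nonempty symmetric set of unit vectors, and let $0<\delta<1$. If $m\geq C\delta^{-4}w(T)^2\log^5(2N)$, then with probability at least $1-N^{-2}$, we have $W(\Phi x)\leq\delta$ and $|m^{-1}\nm{\Phi x}_{\ell_1}-\nu_1|\leq\delta$ on $T$. In particular, for $T=T_\rho$ and $\delta=\eta_0-\eta$, the hypothesis on $\Phi$ in Theorem \ref{out} holds.
\end{cor}

\noindent
{\bf Proof.} Given $\zeta$, the map $\Phi$ is a structured operator. Let $\mathcal{E}$ consist of the real and imaginary parts of the $N$ vectors $(e^{2\pi\mathrm{i}jk/N})_j$. By (\ref{fourier}), the matrices of $\Phi$ satisfy $\nm{V_x}_{(2)}\leq\sqrt{2/m}\,\nm{x}_\zeta$. Take $T=T_\rho$ in part (a). On the event of Lemma \ref{signs},
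$$
\Gamma_2(T)^2\leq\frac{Cw(T)^2l^5}{m},\qquad d_2(T)^2\leq\frac{Cw(T)^2l}{m}.
$$
If the constants in the assumptions on $m$ are large enough, Theorem \ref{sub} and Theorem \ref{gauss}(a), respectively, apply with conditional failure probability at most $\frac12N^{-2}$. The error bound in (a) follows from Lemma \ref{zy}.

\section{Conclusion}
We showed that for operators that are linear in a subgaussian generator and have isotropic rows, the chaining condition for the RIP also gives the RWP for every $\ell_p$ loss, with $\alpha$ of order $m^{1/p}$. The proof rests on a uniform normal approximation for Gaussian generators, which also yields the $RIP_{p,2}$ for $1\leq p\leq2$ and the outlier threshold $\eta_0$. No logarithmic factor is lost in these general theorems, so any better estimate of $\Gamma_2$ for a particular operator carries over at once. We do not claim that the logarithmic factors in Corollaries \ref{sparse} and \ref{all}, or their dependence on $\delta$, are optimal. For randomly selected rows and small sparsity, \cite{mrw,djr} need fewer logarithmic factors.

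\begin{thebibliography}{99}
\bibitem{abch} N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM 44, 1997.
\bibitem{ab} M. Anthony and P. L. Bartlett. Neural Network Learning: Theoretical Foundations. Cambridge University Press, 1999.
\bibitem{bm} D. Bartl and S. Mendelson. Empirical approximation of the Gaussian distribution in $\R^d$. Adv. Math. 460, 2025.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. Concentration Inequalities. Oxford University Press, 2013.
\bibitem{cm} J. Cahill and D. G. Mixon. Robust width: A characterization of uniformly stable and robust compressed sensing. arXiv:1408.4409, 2014.
\bibitem{crt} E. J. Cand\`es, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. Comm. Pure Appl. Math. 59, 2006.
\bibitem{djr} S. Dirksen, H. C. Jung and H. Rauhut. One-bit compressed sensing with partial Gaussian circulant matrices. Inf. Inference 9, 2020.
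\bibitem{dlr} S. Dirksen, G. Lecu\'e and H. Rauhut. On the gap between restricted isometry properties and sparse recovery conditions. IEEE Trans. Inform. Theory 64, 2018.
\bibitem{dms} S. Dirksen, S. Mendelson and A. Stollenwerk. Fast metric embedding into the Hamming cube. SIAM J. Comput. 53, 2024.
\bibitem{d} D. L. Donoho. Compressed sensing. IEEE Trans. Inform. Theory 52, 2006.
\bibitem{dmt} C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. Proc. 39th ACM Symposium on Theory of Computing, 2007.
\bibitem{jhf} L. Jacques, D. K. Hammond and J. M. Fadili. Dequantizing compressed sensing: When oversampling and non-Gaussian constraints combine. IEEE Trans. Inform. Theory 57, 2011.
\bibitem{kp} S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. Proc. 2nd Symposium on Simplicity in Algorithms, 2019.
\bibitem{kmr} F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. Comm. Pure Appl. Math. 67, 2014.
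\bibitem{mrw} S. Mendelson, H. Rauhut and R. Ward. Improved bounds for sparse recovery from subsampled random convolutions. Ann. Appl. Probab. 28, 2018.
\bibitem{ors} S. Oymak, B. Recht and M. Soltanolkotabi. Isometric sketching of any set via the restricted isometry property. Inf. Inference 7, 2018.
\bibitem{p} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{sst} N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. Advances in Neural Information Processing Systems 23, 2010.
\bibitem{t} M. Talagrand. Upper and Lower Bounds for Stochastic Processes. Springer, 2014.
\bibitem{v} R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
\bibitem{zy} Z. Zhou and J. Yu. Stable and robust $\ell_p$-constrained compressive sensing recovery via robust width property. arXiv preprint, May 2017.
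\end{thebibliography}

\end{document}
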